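\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathcal{F}}
\newcommand{\area}{\operatorname{area}}

\title{Estimating the Number of Defectives Deterministically\\ for All Upper Bounds at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deterministic group testing algorithms that estimate the number $d$ of defectives among $n$ items within a factor $\Delta$ rely on an upper bound $D\ge d$. For $\Delta\ge2$, the best factor attainable with $\Theta(t)$ tests is given by $\Delta^2=\max\{4,(D/t)\ln(en/D)\}$, and adaptivity does not help. We ask how many tests are needed to attain this factor when $D$ is disclosed only \emph{after} the testing.

For $\ln(en)\le t\le n/4$ and every $r\ge1$, we prove that the answer for deterministic $r$-round algorithms is $\Theta(t\log^{(r+1)}(n/t))$. Here the iterated logarithm is truncated below at $1$, and the constants do not depend on $r$. Thus one round loses a factor $\log\log(n/t)$, two rounds lose $\log\log\log(n/t)$, and $\log^*(n/t)-O(1)$ rounds are needed to make the loss constant. More generally, for every finite family of pairs $(D,\Delta)$ with $\Delta\ge2$ and every $r$, we determine up to an absolute constant how many tests are needed to serve all the pairs at once. The $r$-round upper bounds are non-constructive. With unrestricted adaptivity, the optimal order is attained in polynomial time.

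For $\Delta=1+o(1)$ the loss can be much larger. For all large $n$, we show that some family with $D\le n^{1/5}$ needs $\Omega(\log n/(\log\log n)^2)$ times as many non-adaptive tests as any one of its pairs.
\end{abstract}

\section{Introduction}
In \emph{group testing}, a set of $n$ items contains an unknown subset $I$ of \emph{defective} items. A \emph{test} is a set $Q$ of items, and its answer tells whether $Q$ meets $I$. The model goes back to Dorfman's proposal for pooling blood samples~\cite{Dor43}. In some applications, such as measuring the infection rate of an insect population~\cite{Tho62}, only the number $d=|I|$ matters. Tests are made in \emph{rounds}, and the tests of a round are chosen using the answers from the earlier rounds. An algorithm with one round is \emph{non-adaptive}.

Randomized algorithms estimate $d$ cheaply and need no prior bound on it. For a constant factor and constant error probability, $O(\log\log d)$ adaptive tests suffice in expectation~\cite{FJOPS16,BBHHKS18}. Without adaptivity, $\Theta(\log n)$ tests are sufficient~\cite{DS10} and necessary~\cite{BCHHO25}.

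Deterministic algorithms are given an upper bound $D\ge d$ and must output $\hat d$ with $d/\Delta\le\hat d\le\Delta d$. Agarwal, Flodin and Mazumdar~\cite{AFM17} proved that $\Omega((D/\Delta^2)\log(n/D))$ non-adaptive tests are necessary. Bshouty and Haddad-Zaknoon~\cite{BH20} extended this bound to adaptive algorithms. For $\Delta\ge1+\Omega(1)$, they also gave a non-adaptive algorithm with $O((D/\Delta^2)(\log(n/D)+\log\Delta))$ tests. So when $D$ is known, one round is essentially as good as many.

These algorithms use $D$ twice: to choose the tests and to interpret the answers. We ask whether the first use is necessary. The same test results may be read by several users who hold different upper bounds, or a bound may become available only when the samples are gone. Can one run of tests give each user the accuracy of a run tailored to that user's $D$? We are not aware of earlier work on this question.

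Write $\ell(u)=1+\ln u$, and let $\ell^{(j)}$ be the $j$th iterate of $\ell$. Among factors $\Delta\ge2$, the best one for a known $D$ and $\Theta(t)$ tests is
\begin{equation}\label{bench}
\Delta_t(D)=\max\left\{2,\sqrt{D\,\ell(n/D)/t}\right\}.
\end{equation}
Call a deterministic algorithm \emph{$t$-universal} if its tests do not depend on $D$ and, for every $D\ge d$, the answers yield an estimate within the factor $\Delta_t(D)$. The results of~\cite{AFM17,BH20} give only the lower bound $\Omega(t)$ for such algorithms. For $\ell(n)\le t\le n/4$, we prove that the optimal number of tests in $r$ rounds is
$$\Theta\left(t\,\ell^{(r+1)}(n/t)\right),$$
uniformly in $r$ (Theorem~\ref{thmUni}). Hence adaptivity, which is useless when $D$ is known, now helps in each of the first $\log^*(n/t)-O(1)$ rounds.

This follows from a result on arbitrary families of pairs $(D,\Delta)$ with $4\le\Delta^2<D$. We associate a plane region with each pair. Up to absolute constants, the non-adaptive complexity of a family is the area $A$ of the \emph{union} of its regions, and the adaptive complexity is the area $M$ of the \emph{largest} region. The $r$-round complexity is $M+B_r$, where $B_r$ is defined by eroding the union $r$ times (Theorems~\ref{thmUB} and~\ref{thmLB}). The adaptive bound is attained in polynomial time (Theorem~\ref{thmPoly}).

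For $\Delta\ge2$, an unbounded loss arises only when the family includes bounds $D=n^{1-o(1)}$. For $\Delta=1+o(1)$, a range that is left open in~\cite{BH20}, this is no longer so. There, the non-adaptive loss can be $\Omega(\log n/(\log\log n)^2)$ already with $D\le n^{1/5}$ (Theorem~\ref{thmFine}). The proof does not require knowing the complexity of a single pair to better than a logarithmic factor. We do not determine the largest possible loss in this range. Table~\ref{tbl} lists the results.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|c|}
\hline
Pairs served & Rounds & Number of tests & Explicit & Ref.\\
\hline\hline
One pair & Any & $\Omega\big(\frac{D}{\Delta^2}\log\frac nD\big)$ & -- & \cite{AFM17,BH20}\\ \hline
One pair, $\Delta\ge1+\Omega(1)$ & $1$ & $O\big(\frac{D}{\Delta^2}(\log\frac nD+\log\Delta)\big)$ & No & \cite{BH20}\\
\hline\hline
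Any family, $4\le\Delta^2<D$ & $1$ & $\Theta(A)$ & No & Thms.~\ref{thmUB}, \ref{thmLB}\\ \hline
Any family, $4\le\Delta^2<D$ & $r$ & $\Theta(M+B_r)$ & No & Thms.~\ref{thmUB}, \ref{thmLB}\\ \hline
Any family, $4\le\Delta^2<D$ & Unrestricted & $\Theta(M)$ & Yes & Thms.~\ref{thmLB}, \ref{thmPoly}\\ \hline
$t$-universal, $\ell(n)\le t\le\frac n4$ & $r$ & $\Theta\big(t\,\ell^{(r+1)}(n/t)\big)$ & No & Thm.~\ref{thmUni}\\ \hline
Some family, $\Delta=1+o(1)$ & $1$ & $\Omega\big(t\log n/(\log\log n)^2\big)$ & -- & Thm.~\ref{thmFine}\\ \hline
\end{tabular}
\caption{Bounds for deterministic algorithms. In the last row, $n$ is large and each pair alone can be served with $t$ non-adaptive tests.}
\label{tbl}
\end{table}

Several ingredients come from earlier work. The set of items that no test clears is central to the lower bounds in~\cite{AFM17,BH20}. Bounding its size is the defining property of list-disjunct matrices~\cite{INR10,NPR11}, which are closely related to selectors~\cite{DGV05}. The nearest objects to our one-round algorithms are the superselectors of Cicalese and Vaccaro~\cite{CV10}, which give guarantees for several set sizes at once. Our lower bound uses the fact that one test has bounded entropy in total over all scales of $d$. Bshouty~\cite{Bsh26} uses this fact for non-adaptive detection of defectives, and we combine it with an adversary that survives many rounds. Trade-offs of the form $k\log^{(r)}k$ are known for the communication complexity of sparse set disjointness~\cite{ST13}. Competitive group testing~\cite{DS10} also deals with an unknown $d$, but there the number of tests may grow with $d$, whereas our budget is fixed.

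\section{Definitions and Preliminary Results}
The items are $[n]=\{1,\ldots,n\}$, the defective set is $I$, and $d=|I|$. A test $Q$ is \emph{positive} if $Q\cap I\ne\emptyset$ and \emph{negative} otherwise. All algorithms are deterministic, and tests are counted in the worst case over $I$.

In a \emph{pair} $(D,\Delta)$, we have $D\in[n]$ and $\Delta>1$. An algorithm \emph{serves} the pair if some function of its answers gives $\hat d\in[d/\Delta,\Delta d]$ whenever $d\le D$. It serves a family $\F$ of pairs if it serves each of them. The tests may depend on $\F$, but only the final estimate may depend on the individual pair. Let $T_r(\F)$ be the least number of tests of an algorithm that serves $\F$ in at most $r$ rounds.

For a given algorithm, let $U(I)$ be the set of items that lie in no negative test when the defective set is $I$. Every set with the same answers as $I$ is contained in $U(I)$. Conversely, induction on the rounds shows that
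\begin{equation}\label{closure}
\text{every $J$ with $I\subseteq J\subseteq U(I)$ produces the same tests and answers as $I$.}
\end{equation}
The following criterion is essentially from~\cite{AFM17,BH20}.

\begin{lemma}\label{crit}
An algorithm serves $(D,\Delta)$ if and only if $|U(I)|\le\Delta^2|I|$ for every $I$ with $\Delta^2|I|<D$.
\end{lemma}
\begin{proof}
Suppose the condition fails for $I$. By (\ref{closure}), some set $J$ of size $\min\{D,|U(I)|\}>\Delta^2|I|$ has the same answers as $I$. Both sets have size at most $D$, and no estimate is correct for both.

Suppose the condition holds. Let $J$ be a smallest set consistent with the answers, and output $\Delta|J|$. This is at most $\Delta d$. If $\Delta^2|J|<D$, then $d\le|U(J)|\le\Delta^2|J|$. Otherwise $d\le D\le\Delta^2|J|$.
\end{proof}

A pair with $\Delta^2\ge D$ is served by the single test $[n]$, so such pairs can be ignored. We call $\F$ \emph{admissible} if it is finite and nonempty and all its pairs satisfy $4\le\Delta^2<D$. For an admissible $\F$ and real $x\ge0$, put
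$$K(x)=\min\big(\{n\}\cup\{\Delta^2x:(D,\Delta)\in\F,\ \Delta^2x<D\}\big).$$
The function $K$ is nondecreasing. By Lemma~\ref{crit}, an algorithm serves $\F$ if and only if $|U(I)|\le K(|I|)$ for all $I$. Our algorithms find an integer $\kappa$ such that
\begin{equation}\label{cert}
\kappa\le d\le K(\kappa).
\end{equation}
Then, for each $(D,\Delta)\in\F$ with $d\le D$, we have $d\le\min\{D,K(\kappa)\}\le\Delta^2\kappa$. So $\hat d=\Delta\kappa$ is a correct estimate.

\begin{definition}
The region of a pair $(D,\Delta)$ is
$$\big\{(x,y)\in[0,\infty)^2:\ \Delta^2x<\min\{D,ne^{-y}\}\big\}.$$
For an admissible $\F$, let $Y$ be the union of the regions of its pairs, let $A=\area(Y)$, and let $M$ be the largest area of one of these regions.
\end{definition}

A point $(x,y)$ represents answers that can be explained by $x$ defectives and that leave $ne^{-y}$ items uncleared. The set $Y=\{(x,y):K(x)<ne^{-y}\}$ consists of the points at which the algorithm may not yet stop. Its height over $x>0$ is the nonincreasing function $g(x)=\ln(n/K(x))$. Integrating $\ln(n/(\Delta^2x))$ over $0<x<D/\Delta^2$ gives
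$$M=\max_{(D,\Delta)\in\F}\ \frac{D}{\Delta^2}\,\ell\left(\frac nD\right).$$
The function $u\,\ell(n/u)$ increases on $(0,n]$, and so $1<M\le n/4$.

\begin{lemma}\label{basic}
If $x>0$ and $g(x)>0$, then $K(x)\ge4x$ and $x(1+g(x))\le M$. Also, $\int_0^1g(x)\,dx\le M$.
\end{lemma}
\begin{proof}
If $g(x)>0$, then $K(x)=\Delta^2x<D$ for some pair. Thus $K(x)\ge4x$ and
$$x(1+g(x))=\Delta^{-2}K(x)\,\ell(n/K(x))\le\Delta^{-2}D\,\ell(n/D)\le M.$$
By admissibility, $K(1)<n$ and $K(x)=xK(1)$ for $x\le1$. So the integral equals $1+g(1)\le M$.
\end{proof}

A set $Z\subseteq[0,\infty)^2$ is a \emph{down-set} if it is closed under decreasing either coordinate within $[0,\infty)^2$. The set $Y$ is a down-set. We write $Z_{\ge z}$ for the set of points of $Z$ that are at least $z$ in both coordinates.

\begin{definition}
For $B>0$, the $B$-erosion of a down-set $Z$ is the down-set
$$E_B(Z)=\{z\in Z:\ \area(Z_{\ge z})>B\}.$$
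Let $E_B^r$ be the $r$th iterate of $E_B$. For an admissible $\F$, put $B_r=\inf\{B>0:E_B^r(Y)=\emptyset\}$.
\end{definition}

This is an analogue of the floating body of a convex set~\cite{SW90}, with quadrants in place of half-planes. The set $E_B(Z)$ grows with $Z$ and shrinks as $B$ grows. Note that $B_1=A\ge M$.

Finally, $\ell(cu)\le c\,\ell(u)$ for $c,u\ge1$, and hence
\begin{equation}\label{ell}
\ell^{(j)}(cu)\le c\,\ell^{(j)}(u)\qquad\text{for all }j\ge0.
\end{equation}
If $\log^{(j)}$ denotes the $j$th iterate of $u\mapsto\max\{1,\ln u\}$, then $\log^{(j)}u\le\ell^{(j)}(u)\le4\log^{(j)}u$ by induction on $j$.

\section{Upper Bound for $r$-Round Deterministic Algorithms}
The result of this section is the following.

\begin{theorem}\label{thmUB}
For every admissible family $\F$ and every $r\ge1$,
$$T_r(\F)\le384M+192B_r+1.$$
\end{theorem}

We first need a one-round procedure that separates small values of $d$ from large ones. It plays the role of Lemma~3 of~\cite{BH20}. Its proof is the standard existence argument for dispersers (see~\cite{RT00}), which avoids the additive term $\log\Delta$.

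\begin{lemma}\label{gap}
Let $a\ge1$ be an integer and let $4a\le N<n$. There is a non-adaptive algorithm $\mathcal A(a,N)$ with at most $48a\,\ell(n/N)$ tests and output in $\{0,1\}$ such that
\begin{enumerate}
\item if the output is $1$, then $d\ge2a$;
\item if the output is $0$, then $d\le N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $w=\lfloor2\ell(n/N)\rfloor+1\le3\ell(n/N)$. The algorithm tests all parts of $w$ partitions of $[n]$, each into $16a$ parts. It outputs $1$ if some partition has at least $2a$ positive parts. The first item is then clear.

For the second item, choose the partitions by placing the items independently and uniformly. Let $s=\lfloor N\rfloor+1>4a$. In one partition, a fixed set of size $s$ meets fewer than $2a$ parts with probability at most
$$\binom{16a}{2a}8^{-s}\le(8e)^{s/2}8^{-s}\le e^{-s/2}.$$
This happens for some such set in all $w$ partitions with probability at most $(en/s)^se^{-ws/2}<1$. So the partitions can be fixed to give the output $1$ whenever $d\ge s$.
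\end{proof}

Fix $B>B_r$. For $0\le i\le r$, put $Y_i=E_B^{r-i}(Y)$, so that $\emptyset=Y_0\subseteq Y_1\subseteq\cdots\subseteq Y_r=Y$. For $x>0$, let $g_i(x)=\sup\{y:(x,y)\in Y_i\}$, with $\sup\emptyset=0$. These functions are nonincreasing, and $0=g_0\le g_1\le\cdots\le g_r=g$.

The idea is to get out of $Y_i$ in round $i$. Done directly, this costs $O(M+B)$ tests in every round. To avoid a factor $r$, we only get out of a copy of $Y_i$ that is compressed horizontally by $\lambda_i=2^{r-i}$. The resulting algorithm $\mathcal R$ is in Figure~\ref{fig}. The sets $S_i$ in it are finite because $g(x)=0$ for $x\ge M$.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Algorithm $\mathcal R$}
\begin{enumerate}
\item Set $\kappa\leftarrow1$. Include the test $[n]$ in round $1$. If it is negative, return $0$ after that round.
\item For $i=1,\ldots,r$:
\begin{enumerate}
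\item Let $S_i$ be the set of powers of two $a\ge\kappa$ with $g_i(\lambda_ia)>g_{i-1}(\lambda_{i-1}\kappa)$.
\item In round $i$, run $\mathcal A\big(a,ne^{-g_i(\lambda_ia)}\big)$ for all $a\in S_i$.
\item Replace $\kappa$ by the least power of two $a\ge\kappa$ such that $a\notin S_i$ or the run for $a$ gave $0$.
\end{enumerate}
\item Return $\kappa$.
\end{enumerate}
\end{minipage}}
\caption{The $r$-round algorithm.}
\label{fig}
\end{figure}

Theorem~\ref{thmUB} follows from the next lemma by letting $B$ decrease to $B_r$.

\begin{lemma}
Algorithm $\mathcal R$ makes at most $384M+192B+1$ tests, and the value it returns satisfies (\ref{cert}).
\end{lemma}
\begin{proof}
If $a\in S_i$, then $g(\lambda_ia)\ge g_i(\lambda_ia)>0$. Lemma~\ref{basic} gives $4a\le K(\lambda_ia)\le ne^{-g_i(\lambda_ia)}<n$, so Lemma~\ref{gap} applies to every run.

The returned value is correct when $d=0$. For $d\ge1$, we show that after round $i$,
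\begin{equation}\label{inv}
\kappa\le d\le ne^{-g_i(\lambda_i\kappa)}.
\end{equation}
This holds for $i=0$, and for $i=r$ it is (\ref{cert}). Let $\kappa$ and $\kappa'$ be the values before and after round $i$. If $\kappa'>\kappa$, then the run for $\kappa'/2$ gave $1$. So in all cases $d\ge\kappa'$. If $\kappa'\in S_i$, then the run for $\kappa'$ gave $0$, which proves the upper bound in (\ref{inv}). If $\kappa'\notin S_i$, then $g_i(\lambda_i\kappa')\le g_{i-1}(\lambda_{i-1}\kappa)$, and the upper bound follows from the previous round.

We now count the tests of round $i$. Put $x_0=\lambda_{i-1}\kappa$ and $y_0=g_{i-1}(x_0)$. Let $b$ range over $\lambda_iS_i$, so that $b$ is a power of two, $b\ge x_0/2$ and $g_i(b)>y_0$. The runs of round $i$ make at most
$$\frac{48}{\lambda_i}\sum_bb\,(1+g_i(b))=\frac{48}{\lambda_i}\left(\sum_bb\,(1+y_0)+\sum_bb\,(g_i(b)-y_0)\right)$$
tests. By Lemma~\ref{basic}, every term of the last two sums is at most $M$. The first sum is at most twice its largest term, hence at most $2M$. In the second sum, the terms $b=x_0/2$ and $b=x_0$ contribute at most $2M$.

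For $b\ge2x_0$, the rectangles $(b/2,b]\times(y_0,g_i(b))$ are disjoint and lie in $(Y_i)_{\ge(x_0,y_0)}$. For every $y>y_0$, the point $(x_0,y)$ is not in $Y_{i-1}=E_B(Y_i)$, and so $\area((Y_i)_{\ge(x_0,y)})\le B$. Letting $y$ decrease to $y_0$, we see that the rectangles have total area at most $B$. The corresponding terms therefore contribute at most $2B$.

Thus the runs of round $i$ make at most $48(4M+2B)/\lambda_i$ tests. Since $\sum_{i=1}^r1/\lambda_i<2$, the lemma follows.
\end{proof}

\section{Lower Bound for $r$-Round Deterministic Algorithms}
We now show that Theorem~\ref{thmUB} is tight.

\begin{theorem}\label{thmLB}
For every admissible family $\F$ and every $r\ge1$,
$$T_r(\F)\ge\max\{M/4,\ B_r/8\}.$$
Consequently, $T_r(\F)=\Theta(M+B_r)$ and $T_1(\F)=\Theta(A)$, with absolute constants.
\end{theorem}

The first term comes from the counting argument of~\cite{AFM17,BH20}. We include it in a form that also covers $D$ close to $n$.

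\begin{lemma}\label{count}
An algorithm that serves an admissible $\F$ with $m$ tests, in any number of rounds, has $m\ge M/4$.
\end{lemma}
\begin{proof}
Let $(D,\Delta)$ attain $M$, and let $k$ be the largest integer with $\Delta^2k<D$. Then $k\ge1$ and $k\ge D/(2\Delta^2)$. By Lemma~\ref{crit}, $|U(I)|<D$ whenever $|I|\le k$. So at most $\binom Dk$ sets of size $k$ share a sequence of answers, and
$$2^m\ge\binom nk\Big/\binom Dk\ge(n/D)^k.$$
Next, run the algorithm with all items defective, and pick one item from each nonempty test. The resulting set $J$ gets the same answers, so $|U(J)|=n\ge D$. Hence $m\ge|J|>k$. The two bounds together give $m\ge k\,\ell(n/D)/2\ge M/4$.
\end{proof}

The next lemma limits what one round can achieve for all values of $d$ together. The summation of entropies over scales is as in~\cite{Bsh26}.

\begin{lemma}\label{oneround}
Fix a nonempty set $V$ of items and at most $m$ tests. For $J\subseteq V$, let $u(J)$ be the fraction of the items of $V$ that lie in no test disjoint from $J$. For integers $k\ge1$, define $\varphi(k)$ by
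$$e^{-\varphi(k)}=\max\{u(J):J\subseteq V,\ |J|\le k\}.$$
Then $\sum_{k\ge1}\varphi(k)\le4m$.
\end{lemma}
\begin{proof}
Let $J$ consist of $k$ independent uniform samples from $V$. An answer vector can occur only if all $k$ samples avoid its negative tests. So each answer vector has probability at most $e^{-k\varphi(k)}$, and the entropy of the answer vector, in nats, is at least $k\varphi(k)$. By subadditivity,
$$\varphi(k)\le\sum_Q\frac{H((1-p_Q)^k)}{k},$$
where $p_Q=|Q\cap V|/|V|$ and $H(v)=-v\ln v-(1-v)\ln(1-v)$.

Tests with $p_Q\in\{0,1\}$ contribute nothing. For any other test, write $1-p_Q=e^{-\theta}$. The inequality $\ln(1/v)\le(1-v)/\sqrt v$ for $0<v\le1$ gives
$$H(v)\le\sqrt{v(1-v)}\,\big(\sqrt{1-v}+\sqrt v\big)\le\sqrt{2v(1-v)}.$$
Therefore
$$\sum_{k\ge1}\frac{H(e^{-\theta k})}{k}\le\sum_{k\ge1}\sqrt{\frac{2\theta}{k}}\,e^{-\theta k/2}\le\int_0^\infty\sqrt{\frac{2\theta}{x}}\,e^{-\theta x/2}\,dx=2\sqrt\pi<4.$$
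Summing over the tests proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmLB}]
Take an algorithm that serves $\F$ with $m$ tests in $r$ rounds, some of which may be empty. By Lemma~\ref{count}, $M\le4m$. Put $B=8m$, and suppose for a contradiction that $E_B^r(Y)\ne\emptyset$.

For $i=0,\ldots,r$, we construct a set $I_i$ and a point $(x_i,y_i)\in E_B^{r-i}(Y)$ such that
$$|I_i|\le x_i\qquad\text{and}\qquad|V_i|\ge ne^{-y_i}.$$
Here $V_i$ is the set of items that lie in no negative test of the first $i$ rounds when $I_i$ is the defective set. A nonempty down-set contains the origin, so we can start with $I_0=\emptyset$ and $(x_0,y_0)=(0,0)$.

Let $i<r$ and $Z=E_B^{r-i-1}(Y)$. Then $\area(Z_{\ge(x_i,y_i)})>8m$. The answers for $I_i$ determine the tests of round $i+1$. Apply Lemma~\ref{oneround} to these tests and to $V_i$. We claim that
\begin{equation}\label{step}
(x_i+k,\ y_i+\varphi(k))\in Z\qquad\text{for some integer }k\ge1.
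\end{equation}
Suppose not, and cut $Z_{\ge(x_i,y_i)}$ into the strips $x_i+k\le x<x_i+k+1$ for $k\ge0$. Since $Z$ is a down-set, strip $k\ge1$ has area at most $\varphi(k)$. Since $Z\subseteq Y$ and $g$ is nonincreasing, strip $0$ has area at most $\int_0^1g\le M\le4m$. The total area is then at most $8m$, a contradiction.

Take $k$ as in (\ref{step}) and a set $J\subseteq V_i$ that attains $\varphi(k)$. Let $I_{i+1}=I_i\cup J$, and let $(x_{i+1},y_{i+1})$ be the point in (\ref{step}). By (\ref{closure}), applied to the first $i$ rounds, $I_{i+1}$ has the same answers as $I_i$ in those rounds. It therefore faces the same tests in round $i+1$. Those that are negative are disjoint from $J$, so $|V_{i+1}|\ge e^{-\varphi(k)}|V_i|$. This completes the construction.

At the end, $(x_r,y_r)\in Y$, and hence
$$|U(I_r)|=|V_r|\ge ne^{-y_r}>K(x_r)\ge K(|I_r|).$$
This contradicts Lemma~\ref{crit}. Thus $E_B^r(Y)=\emptyset$ and $B_r\le8m$.
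\end{proof}

\section{Tight Bounds for Universal Algorithms}
Let $\ell(n)\le t\le n/4$ and, with $\Delta_t$ as in (\ref{bench}), let
$$\F_t=\{(D,\Delta_t(D)):5\le D\le n\}.$$
This family is admissible and has $M=t$, attained at $D=n$. An algorithm that serves it recognizes $d=0$, so it also serves the pairs with $D\le4$. The $t$-universal algorithms are therefore exactly those that serve $\F_t$.

\begin{theorem}\label{thmUni}
The following hold for every $r\ge1$, with absolute constants.
\begin{enumerate}
\item Every admissible family satisfies $T_r(\F)=O\big(M\,\ell^{(r+1)}(n/M)\big)$.
\item For $\ell(n)\le t\le n/4$, we have $T_r(\F_t)=\Theta\big(t\,\ell^{(r+1)}(n/t)\big)$.
\end{enumerate}
In particular, for $t$ in this range, $\log^*(n/t)$ rounds suffice for a $t$-universal algorithm with $O(t)$ tests, and $\log^*(n/t)-O(1)$ rounds are necessary.
\end{theorem}

It remains to estimate $B_r$. We begin with the upper bound.

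\begin{lemma}\label{erodeUB}
Every admissible family satisfies $B_r\le M\,\ell^{(r-1)}(A/M)$ and $A\le2M\,\ell^{(2)}(n/M)$.
\end{lemma}
\begin{proof}
Put $\beta=\ell^{(r-1)}(A/M)\ge1$ and $B=\beta M$. For $\mu\ge1$, let $Y[\mu]=\{(x,y):(\mu x,y)\in Y\}$. We claim that
$$E_B(Y[\mu])\subseteq Y[\mu'],\qquad\text{where }\mu'=\mu e^{\beta\mu}.$$
Let $(x,y)\notin Y[\mu']$. Then $x>0$, because $Y$ contains the vertical axis. Every point $(x',y')\in Y[\mu]_{\ge(x,y)}$ has $\mu x'<\mu'x$, since $Y$ is a down-set. By Lemma~\ref{basic}, it also has $y'<g(\mu x')\le M/(\mu x')$. So
$$\area\big(Y[\mu]_{\ge(x,y)}\big)\le\frac M\mu\ln\frac{\mu'}\mu=B,$$
which proves the claim.

Define $\mu_0=1$ and $\mu_{j+1}=\mu_je^{\beta\mu_j}$. Then $\ell(\beta\mu_{j+1})\ge\beta\mu_j$, so $\ell^{(r-1)}(\beta\mu_{r-1})\ge\beta$. As $\ell$ is strictly increasing, $\beta\mu_{r-1}\ge A/M$. By the claim, $E_B^{r-1}(Y)$ lies in $Y[\mu_{r-1}]$, whose area is $A/\mu_{r-1}\le B$. Hence $E_B^r(Y)=\emptyset$.

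For the second bound, let $\Lambda=\ell(n/M)$. We have $g(x)\le\min\{\ln(n/x),M/x\}$ for $x<M$, and $g(x)=0$ for $x\ge M$. Splitting the integral at $M/\Lambda$ gives
$$A\le\frac M\Lambda(\Lambda+\ln\Lambda)+M\ln\Lambda\le2M\,\ell(\Lambda).$$
This proves the lemma.
\end{proof}

For the lower bound, we find a hyperbolic region inside $Y$ and follow its erosions.

\begin{lemma}\label{erodeLB}
For $\ell(n)\le t\le n/4$, the family $\F_t$ satisfies $\max\{B_r,t/2\}\ge\frac{t}{10}\,\ell^{(r+1)}\big(\frac n{2t}\big)$.
\end{lemma}
\begin{proof}
Let $\Lambda=\ell(n/(2t))$ and $\xi=t/(2\Lambda)$. For $P>0$, consider the down-set
$$W(P)=\{(x,y)\in[0,\infty)^2:(x+\xi)(1+y)<P\}.$$
It is empty if and only if $P\le\xi$.

We first show that $W(t/2)\subseteq Y$. Let $(x,y)\in W(t/2)$ and $v=ne^{-y}$. Then $1+y<\Lambda$, so $v>2t\ge2\ell(n)>4$. The integer $D=\lceil v\rceil$ satisfies $5\le D\le\min\{n,2v\}$ and $\ell(n/D)\le1+y$. Since $x(1+y)<t/2$,
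$$4x<2t<v\qquad\text{and}\qquad\frac{D\,\ell(n/D)}{t}\,x\le\frac{2v\,x(1+y)}{t}<v.$$
Thus $\Delta_t(D)^2x<v=\min\{D,ne^{-y}\}$, and $(x,y)\in Y$.

If $(x+\xi)(1+y)=P'<P$, then direct integration gives
$$\area\big(W(P)_{\ge(x,y)}\big)=P\ln(P/P')-P+P'.$$
It follows that $E_B(W(P))\supseteq W(Pe^{-1-B/P})$ for every $B>0$.

Now let $B>\max\{B_r,t/2\}$, and define $P_0=t/2$ and $P_{j+1}=P_je^{-1-B/P_j}$. Then $W(P_r)\subseteq E_B^r(Y)=\emptyset$, so $P_r\le\xi$. The numbers $u_j=B/P_j$ satisfy
$$u_0\ge1,\qquad u_{j+1}=u_je^{1+u_j},\qquad u_r\ge B/\xi\ge\Lambda.$$
Since $u_j\ge1$, we have $\ell(5u_{j+1})=2+\ln5+\ln u_j+u_j\le5u_j$. Therefore
$$\ell^{(r)}(\Lambda)\le\ell^{(r)}(5u_r)\le5u_0=10B/t.$$
Letting $B$ decrease to $\max\{B_r,t/2\}$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmUni}]
Lemma~\ref{erodeUB} and (\ref{ell}) give $B_r\le2M\,\ell^{(r+1)}(n/M)$. Both upper bounds now follow from Theorem~\ref{thmUB}. By Theorem~\ref{thmLB}, Lemma~\ref{erodeLB} and (\ref{ell}), we have $T_r(\F_t)\ge\frac18\max\{B_r,t/2\}\ge\frac t{160}\,\ell^{(r+1)}(n/t)$.
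\end{proof}

The loss in Theorem~\ref{thmUni} comes from the many orders of magnitude taken by $\ell(n/D)$. Suppose that all pairs of an admissible family have $D\le n^{1-\epsilon}$, where $0<\epsilon<1$. Then $g$ vanishes beyond $M/(\epsilon\ln n)$. Using Lemma~\ref{basic} and $g(x)\le\ln n$ for $x\ge1$, we get $A\le(2+\ln(1/\epsilon))M$. So for fixed $\epsilon$, one round loses only a constant factor. Section~\ref{secFine} shows that this fails when $\Delta$ is close to $1$.

\section{Polynomial Time Adaptive Algorithm}
With unrestricted adaptivity, no random construction is needed. We use the halving procedure of~\cite{BH20} with a different stopping rule.

\begin{theorem}\label{thmPoly}
Every admissible family is served by an adaptive algorithm with at most $8M+1$ tests. Given the values $\lfloor K(0)\rfloor,\ldots,\lfloor K(n)\rfloor$, the algorithm runs in time polynomial in $n$.
\end{theorem}
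\begin{proof}
At level $0$, test $[n]$. Let $\kappa_j$ be the number of positive sets at level $j$, and let $N_j$ be their total size. If $N_j\le K(\kappa_j)$, return $\kappa_j$. Otherwise, split each positive set into two nearly equal halves and test them. Singletons are kept as they are. This forms level $j+1$.

The positive sets are disjoint and cover $I$. So $\kappa_j\le d\le N_j$, and the returned value satisfies (\ref{cert}). Since $K(\kappa)\ge\kappa$ for $\kappa\le n$, the algorithm stops at the latest when all positive sets are singletons.

Suppose it does not stop at level $0$. Let $j$ be the last level at which it continues, and let $\kappa=\kappa_j\ge1$. Then $K(\kappa)<N_j\le n$, and so
$$4\kappa\le K(\kappa)<N_j\le\kappa\lceil n/2^j\rceil.$$
In particular $\lceil n/2^j\rceil\le2n/2^j$, which gives $2^j/\kappa<2n/K(\kappa)$. For $i\le j$ we have $\kappa_i\le\min\{2^i,\kappa\}$. By Lemma~\ref{basic},
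$$\sum_{i\le j}\kappa_i\le2\kappa+\kappa\left(1+\log_2\frac{2^j}\kappa\right)\le\kappa\left(4+\log_2\frac n{K(\kappa)}\right)\le4\kappa(1+g(\kappa))\le4M.$$
The number of tests is at most $1+2\sum_{i\le j}\kappa_i\le8M+1$.
\end{proof}

\section{Lower Bound for Non-Adaptive Algorithms with $\Delta$ Close to $1$}\label{secFine}
In this section $n$ is sufficiently large and $L=\ln n$. We prove the following.

\begin{theorem}\label{thmFine}
For every sufficiently large $n$, there are an integer $t\ge1$ and a family $\F$ of $\Omega(\log n/(\log\log n)^2)$ pairs, all with $D\le n^{1/5}$ and $1<\Delta\le1+1/\ln n$, such that
\begin{enumerate}
\item each pair of $\F$ alone can be served with $t$ non-adaptive tests;
\item $T_1(\F)\ge t|\F|/256$.
\end{enumerate}
\end{theorem}

For this family, then, making separate tests for every pair is optimal up to a constant.

A \emph{design} is a list of non-adaptive tests. The items of $U(I)\setminus I$ are the \emph{false positives} of $I$. For positive integers $k$ and $s$, a design is \emph{$(k,s)$-accurate} if every $I$ with $|I|\le k$ has at most $|I|/s$ false positives. By Lemma~\ref{crit}, this is the same as serving the pair
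\begin{equation}\label{pair}
\Delta^2=1+1/s,\qquad D=\lfloor\Delta^2k\rfloor+1.
\end{equation}
Accuracy is preserved by adding tests, by restricting to a subset of the items, and by joining designs on disjoint sets of items. Let $G(k,s)$ be the least number of tests in a $(k,s)$-accurate design on $[n]$, and write $p_Q=|Q|/n$.

We need only rough bounds on $G$. They are of a kind that is standard for selectors and list-disjunct matrices~\cite{DGV05,NPR11}.

\begin{lemma}\label{rough}
Let $s\le k\le n^{1/5}$. Then $G(k,s)\le15ksL$. If $k$ is even, then $G(k,s)\ge ks/16$.
\end{lemma}
\begin{proof}
Test all parts of $w=\lceil(s+3)L\rceil\le5sL$ independent random partitions into $3k$ parts. The empty set has no false positives. For $1\le j\le k$, let $f=\lfloor j/s\rfloor+1$, so that $j<sf$. There are at most $n^{(s+1)f}$ pairs of disjoint sets $I,S$ with $|I|=j$ and $|S|=f$. For each of them, $S\subseteq U(I)$ with probability at most $3^{-wf}\le n^{-(s+3)f}$. The design therefore fails to be accurate with probability at most $k/n^2<1$.

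For the lower bound, take any design with $m<ks/16$ tests. If $R$ consists of $k/2$ independent uniform items, then the expectation of $\sum_{Q\cap R=\emptyset}p_Q$ is at most $\sum_Qp_Qe^{-p_Qk/2}\le m/k<s/16$. Fix $R$ for which this sum is less than $s/16$. By Markov's inequality, at least $3n/4$ items lie in at most $s/4$ tests that miss $R$. From these items, discard those in $R$ and those that lie in a test of size at most $2k$. This discards at most $k+2km=o(n)$ items.

Let $S$ consist of $\lfloor k/s\rfloor+1\le2k/s$ remaining items. Every test that meets $S$ has more than $|S|$ items. Form $I$ by adding to $R$ one item outside $S$ from each test that meets $S$ and misses $R$. Then $|I|\le k/2+|S|s/4\le k$. All items of $S$ are false positives of $I$, and $|S|>k/s$. So the design is not $(k,s)$-accurate.
\end{proof}

These bounds differ by a factor of order $L$, which is more than the loss we want to prove. The next lemma gets around this by comparing a design directly with the unknown optimum. It shows that the tests in a narrow range of sizes must do almost all the work for a given $k$.

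\begin{lemma}\label{window}
Let $k\le n^{1/5}$ be even and let $s\le k/L^2$. A $(4k,4s)$-accurate design with $m\le ksL^7$ tests contains at least $G(k,s)/4$ tests $Q$ with $L^{-8}\le kp_Q\le L^8$.
\end{lemma}
\begin{proof}
Call a test \emph{small} if $kp_Q<L^{-8}$, \emph{large} if $kp_Q>L^8$, and \emph{medium} otherwise. Let $m'$ be the number of medium tests. Put $k_0=\lceil k/L^2\rceil$, so that $s\le k_0\le2k/L^2$.

A large test is missed by $k_0$ independent uniform items with probability at most $e^{-L^6}$. Since $m\le n$, some set $R$ of at most $k_0$ items meets all large tests. On average, an item lies in at most $m/(kL^8)\le s/L$ small tests. So at most $n/L$ items lie in more than $s$ small tests. Remove these items, the items of $R$, and the at most $2km=o(n)$ items that lie in a test of size at most $2k$. The remaining set $V$ has at least $n/2$ items.

Consider the design on $V$ formed by the medium tests. We claim that in this design every $I\subseteq V$ with $k_0\le|I|\le k$ has at most $|I|/s$ false positives. Suppose not, and let $S\subseteq V$ consist of $\lfloor|I|/s\rfloor+1\le2|I|/s$ false positives of $I$. Form $I'$ from $I\cup R$ by adding one item outside $S$ from each small test that meets $S$. This is possible because such a test has more than $2k\ge|S|$ items. Then
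$$|I'|\le|I|+k_0+s|S|\le4|I|\le4k.$$
The set $I'$ is disjoint from $S$, and it meets every test of the original design that meets $S$. So in the original design, $I'$ has at least $|S|>|I|/s\ge|I'|/(4s)$ false positives. This contradicts $(4k,4s)$-accuracy and proves the claim.

To handle the sets with $|I|<k_0$, add a $(k_0,s)$-accurate design. By Lemma~\ref{rough}, this takes at most $30ks/L$ tests. We now have a $(k,s)$-accurate design on $V$. Placing a copy of it on $[n]\setminus V$, restricted if necessary, gives
$$G(k,s)\le2m'+60ks/L\le2m'+G(k,s)/2,$$
where the last step uses Lemma~\ref{rough} and that $n$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmFine}]
We look for many well separated pairs $(k,s)$ at which $G(k,s)$ and $G(4k,4s)$ have a common order of magnitude. Let $P$ be the largest power of two not exceeding $n^{1/6}$, and let $\sigma$ be the least power of two that is at least $L^{20}$. There are $\Theta(L/\log L)$ indices $j\ge1$ with $\sigma^j\le P^{1/3}$. Let $h=\lceil\log_2(240L)\rceil$, so that $4^h\le(480L)^2\le L^3$.

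For each such $j$, consider the pairs
$$(k,s)=(4^iP/\sigma^j,\ 4^i\sigma^j),\qquad i=0,\ldots,h.$$
In each of them $k$ is even, $2k+1\le n^{1/5}$ and $L^{20}\le s\le k/L^2$. By Lemma~\ref{rough}, the values of $G$ at $i=h$ and at $i=0$ have ratio at most $240L\cdot16^h\le32^h$. So one of the pairs with $i<h$, which we call $(k_j,s_j)$, satisfies
$$t_j:=G(4k_j,4s_j)\le32\,G(k_j,s_j).$$
Lemma~\ref{rough} also gives $P\le t_j\le15\cdot16^hPL\le PL^6$. The numbers $t_j$ thus fall into $O(\log L)$ dyadic intervals. Hence there are an integer $t\le PL^6$ and a set $\mathcal J$ of $\Omega(L/\log^2L)$ indices such that $t/2\le t_j\le t$ for all $j\in\mathcal J$.

Let $\F$ consist of the pairs (\ref{pair}) for $(4k_j,4s_j)$, $j\in\mathcal J$. The bounds on $D$ and $\Delta$ and the first item of the theorem hold by construction. A smallest design that serves $\F$ has at most $t|\mathcal J|\le PL^7\le k_js_jL^7$ tests. By Lemma~\ref{window}, for each $j\in\mathcal J$ it contains at least
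$$G(k_j,s_j)/4\ge t_j/128\ge t/256$$
tests with $L^{-8}\le k_jp_Q\le L^8$. For $j<j'$ we have $k_j/k_{j'}\ge\sigma/4^h\ge L^{17}$, so no test is counted for two indices. This proves the second item.
\end{proof}

\end{document}
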